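# The Maximum Number of Strict Local Minimizers of a Quadratic on a Product of $m$ Balls or Spheres in $\mathbb{R}^p$ Is $\Theta(p^m)$ for Each Fixed $m\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a single ball or sphere, a quadratic function has at most one local minimizer that is not global. In this paper, we determine the order of the corresponding number for a product of $m\ge2$ unit balls or spheres in $\mathbb{R}^p$. For $p\ge6$, we construct a quadratic function with at least $(p-3)^m$ nonglobal local minimizers if $m$ is even, and at least $\frac4{27}(p-4)^m$ if $m$ is odd. All of them satisfy strict complementarity and the second-order sufficient condition, and all of them miss the optimal value by a fixed fraction of the range of the objective. No quadratic function has more than $(2p+1)^m$ strict local minimizers, so the order $p^m$ is exact for fixed $m$. The construction rests on a quadratic matrix polynomial of order $N$ whose smallest eigenvalue has at least $N(N-1)/2$ local minima. For fixed $m$, it also gives $\Omega(p^{m-1})$ local maximizers of the maximal correlation problem with $m\ge3$ sets, and the exact order $n^m$ for the number of nondegenerate local minimizers over an intersection of $m\ge2$ ellipsoids in $\mathbb{R}^n$.

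**Keywords.** Ball/sphere constraints, local nonglobal minimizer, quadratic matrix polynomial, the maximal correlation problem, the CDT problem

**AMS subject classification.** 90C20, 90C26, 15A18

## 1 Introduction

In this paper, we count the local solutions of the ball/sphere constrained optimization problem

$$
\text{(BCOP)}\quad\left\{\begin{array}{ll}\min\limits_{x\in\mathbb{R}^n}& f(x)\\ \text{s.t.}& c_i(x):=\|x_{[i]}\|^2-1=0,\ i\in\mathcal E,\\ & c_i(x):=\|x_{[i]}\|^2-1\le0,\ i\in\mathcal I,\end{array}\right.
$$

when $f$ is a polynomial of degree at most two. The sets $\mathcal E$ and $\mathcal I$ partition $\{1,\dots,m\}$, and $x$ consists of the blocks $x_{[i]}\in\mathbb{R}^{p_i}$. Unless stated otherwise, all $p_i$ equal $p$.

The question comes from the filter active-set algorithm of Shen, Zhang and Yang [13]. Under conditions on the Hessian approximations, they prove that the algorithm has a KKT accumulation point and that it converges superlinearly. The second result places two conditions on the limit, strict complementarity and the second-order sufficient condition, which are (A3) and (A4) in [13]. In their tests on the maximal correlation problem, the competing solvers are reported to reach the same value. One may therefore ask how close (A3) and (A4) come to identifying the global solution.

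For general objectives little can be expected, since a quartic function on one sphere can have exponentially many local minimizers [16]. For a quadratic function and $m=1$, however, Martínez [9] proved that there is at most one local nonglobal minimizer, although there can be $2p$ isolated KKT points on the sphere. The second-order condition thus reduces a list that grows with $p$ to a list of length two.

For several blocks, the first-order count is known. Chu and Watterson [5] obtained the number $\prod_i2p_i$ of complex solutions of a generic multivariate eigenvalue problem, and Nie and Ranestad [11] treated general polynomial constraints. Global optimality conditions for the maximal correlation problem are given in [17]. For two quadratic constraints, and in particular for the Celis–Dennis–Tapia (CDT) problem [3], local solutions are studied in [4, 14], and polynomial-time global methods are given in [1, 12]. The closest counting result that we know is due to Degtyarev, Itenberg and Kharlamov [6]: an intersection of three real quadrics in $\mathbb{RP}^n$ can have $n^2/4+\mathcal O(n)$ connected components. Those quadrics are not required to describe balls or spheres. We know of no earlier lower bound that is superlinear in the dimension for the number of local minimizers over two balls, two spheres or two ellipsoids.

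We show that the theorem of Martínez has no analogue for any $m\ge2$. Put

$$
\ell(m,p):=\begin{cases}(p-3)^m,& m\text{ even},\\[2pt] \frac4{27}(p-4)^m,& m\text{ odd}.\end{cases}\tag{1.1}
$$

For $m\ge2$, $p\ge6$, $\theta\in(0,\frac15)$ and any mixture of balls and spheres, we construct a quadratic $f$ with at least $\ell(m,p)$ points $x$ that satisfy (A3), (A4) and

$$
f(x)-f_{\min}>\theta\,(f_{\max}-f_{\min}).\tag{1.2}
$$

Here $f_{\min}$ and $f_{\max}$ are the extreme values of $f$ on the feasible set. The first-order count gives the upper bound $(2p+1)^m$. Hence, for fixed $m$ and in the worst case, (A3) and (A4) shorten the list of nondegenerate KKT points by only a constant factor.

The construction has two parts. First, we build a quadratic matrix polynomial of order $N$ whose smallest eigenvalue has at least $N(N-1)/2$ local minima. Each new row and column creates as many new minima as there were old rows, and keeps the old minima. The idea of successive perturbations on smaller and smaller scales comes from Hilbert's construction of real plane curves [7], and the choice of the new row resembles the solution of the inverse eigenvalue problem for bordered matrices [2]. Second, we transfer these minima to BCOP by a quadratic function that forces one block to be a Möbius image of another.

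Section 2 contains the construction. The lower and upper bounds are proved in Sections 3 and 4, respectively. Section 5 applies them to the maximal correlation problem and to intersections of ellipsoids, and Section 6 states what remains open.

We close this section with some notation. The feasible set of BCOP is $\Omega$, the unit sphere of $\mathbb{R}^N$ is $\mathbb S^{N-1}$, and $e_j$ is the $j$th coordinate vector. A KKT point is *nondegenerate* if

- the gradients of the active constraints are linearly independent, which always holds on $\Omega$;
- the multipliers of the active inequalities are positive;
- the Hessian of the Lagrangian $f(x)+\sum_i\lambda_ic_i(x)$ is nonsingular as a quadratic form on the tangent space of the active constraints.

If this form is positive definite, the point is a *nondegenerate minimizer*. For BCOP, the nondegenerate minimizers are exactly the KKT points that satisfy (A3) and (A4). By the implicit function theorem, they persist under small changes of the coefficients of the objective and the constraints.

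## 2 Construction

### 2.1 Wells

We will perturb our functions several times, so we use a notion of local minimum that is stable under uniform perturbations.

**Definition 2.1.** *Let $F$ be continuous on a metric space $X$. A* well *of $F$ is a nonempty compact set $W\subseteq X$ such that $F(y)>\min_WF$ at every point $y$ of the boundary of $W$ in $X$.*

The following facts are immediate from the definition.

- A minimizer of $F$ over a well is a local minimizer of $F$ on $X$.
- A well $W$ remains a well after a continuous perturbation of $F$ that is sufficiently small uniformly on $W$.
- A well in an open subset of $X$ is a well in $X$.
- If $W$ and $W'$ are wells of $F$ and $F'$, then $W\times W'$ is a well of $F(x)+F'(x')$.

The next lemma moves wells from the zero set of a penalty function to the whole space.

**Lemma 2.1.** *Let $F$ and $G$ be continuous on a compact metric space $X$. Suppose that $G\ge0$ on an open set $U$, and let $Z=\{x\in U\mid G(x)=0\}$. If the restriction of $F$ to $Z$ has $k$ disjoint wells, then $G+\delta F$ has $k$ disjoint wells in $X$ for all sufficiently small $\delta>0$. Its minimum values on these wells tend to zero as $\delta\to0$.*

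**Proof** For each given well $W$, let

$$
V=\{x\in X\mid \operatorname{dist}(x,W)\le\rho\},\qquad \Gamma=\{x\in X\mid \operatorname{dist}(x,W)=\rho\}.
$$

For small $\rho>0$, the $k$ sets $V$ are compact, disjoint and contained in $U$. The boundary of $V$ lies in $\Gamma$.

We claim that $F>\min_WF$ on $\Gamma\cap Z$ when $\rho$ is small. Otherwise, a sequence in $Z\setminus W$ on which $F\le\min_WF$ would converge to a point of $W$. That point would lie on the boundary of $W$ in $Z$, contrary to Definition 2.1.

Fix such a $\rho$. The compact set $\{x\in\Gamma\mid F(x)\le\min_WF\}$ does not meet $Z$, so $G$ is bounded below on it by a positive constant. On the rest of $\Gamma$ we have $G\ge0$ and $F>\min_WF$. Therefore $G+\delta F>\delta\min_WF$ on $\Gamma$ for small $\delta>0$. On the other hand,

$$
\delta\min_XF\le\min_V\,(G+\delta F)\le\delta\min_WF .
$$

This proves both assertions. □

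### 2.2 The smallest eigenvalue of a quadratic matrix polynomial

By a *quadratic matrix polynomial* in $d$ variables we mean a real symmetric matrix $Q(s)$ whose entries are polynomials of total degree at most two in $s\in\mathbb{R}^d$. We denote its smallest eigenvalue by $\omega_Q(s)$.

**Definition 2.2.** *A* simple well *of $Q$ is a product of $d$ compact intervals that is a well of $\omega_Q$ in $\mathbb{R}^d$ and on which the eigenvalue $\omega_Q(s)$ is simple.*

If $d=1$ and $Q$ is diagonal of order $N$, then $\omega_Q$ has at most $N$ strict local minima. Off-diagonal entries allow quadratically many.

**Theorem 2.2.** *For every $N\ge1$, there is a quadratic matrix polynomial $Q$ of order $N$ in one variable with the following properties.*

*(i) There are points $\sigma_0<\sigma_1<\dots<\sigma_{2N}$ such that $\omega_Q(\sigma_k)$ is negative for even $k$ and positive for odd $k$.*

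*(ii) $Q$ has $N(N-1)/2$ disjoint simple wells on which $\omega_Q<0$.*

**Proof** We use induction on $N$. For $N=1$, take $Q(s)=1-s^2$ and the points $-2,0,2$. Suppose now that $Q(s)=Q_0+sQ_1+s^2Q_2$ has order $N$ and satisfies (i) and (ii).

*Step 1: the roots of the determinant.* By (i), $\omega_Q$ has a zero $s_k\in(\sigma_{k-1},\sigma_k)$ for each $k=1,\dots,2N$. The polynomial $\Delta=\det Q$ has degree at most $2N$, vanishes at these points, and is positive at $\sigma_1$. Hence its degree is $2N$, the $s_k$ are simple roots, and $Q_2$ is nonsingular.

Since $\Delta'=\operatorname{tr}(\operatorname{adj}(Q)\,Q')$, the adjugate $\operatorname{adj}Q(s_k)$ is nonzero. Moreover, $Q(s_k)$ is positive semidefinite and singular, because $\omega_Q(s_k)=0$. It follows that

$$
\operatorname{adj}Q(s_k)=y_ky_k^T,\qquad Q(s_k)y_k=0,\qquad y_k\in\mathbb{R}^N\setminus\{0\}.\tag{2.3}
$$

The vectors $(y_k^T,s_ky_k^T)^T$ are eigenvectors of

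$$
\begin{pmatrix}0&I\\-Q_2^{-1}Q_0&-Q_2^{-1}Q_1\end{pmatrix}
$$

for the distinct eigenvalues $s_k$, so they form a basis of $\mathbb{R}^{2N}$. Consequently, the $2N$ numbers $v(s_k)^Ty_k$ can be prescribed arbitrarily by the choice of an affine function $v(s)=v_0+sv_1$ with $v_0,v_1\in\mathbb{R}^N$.

*Step 2: the new row.* Choose a compact interval $J$ around $\sigma_1$ on which $Q$ is positive definite, and choose points

$$
\tau_0<t_1<\tau_1<t_2<\dots<t_{2N+2}<\tau_{2N+2}
$$

in $J$. Define

$$
P(s)=-\prod_{j=1}^{2N+2}(s-t_j).
$$

Then $P(\tau_k)$ is negative for even $k$ and positive for odd $k$. Also $P<0$ outside $J$, and in particular $P(s_k)<0$ for every $k$. By Step 1, there is an affine $v$ such that

$$
v(s_k)^Ty_k=\sqrt{-P(s_k)},\qquad k=1,\dots,2N.
$$

By (2.3), the polynomial $P+v^T\operatorname{adj}(Q)v$ vanishes at every root of $\Delta$. Its degree is at most $2N+2$, so it equals $h\Delta$ for a polynomial $h$ of degree at most two. Thus

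$$
h-v^TQ^{-1}v=\frac P\Delta\quad\text{on }J.\tag{2.4}
$$

For $\epsilon>0$, consider the quadratic matrix polynomial

$$
\widehat Q(s)=\begin{pmatrix}Q(s)&\epsilon v(s)\\ \epsilon v(s)^T&\epsilon^2h(s)\end{pmatrix}.
$$

*Step 3: the old wells.* As $\epsilon\to0$, $\widehat Q$ converges to $\operatorname{diag}(Q,0)$ uniformly on the wells in (ii). Since $\omega_Q<0$ there, the smallest eigenvalue of the limit is $\omega_Q$, and it is simple. We fix $\epsilon>0$ so small that these intervals are simple wells of $\widehat Q$ on which $\omega_{\widehat Q}<0$. They do not meet $J$, because $\omega_Q>0$ on $J$.

*Step 4: the new wells.* For $s\in J$, equation (2.4) shows that $\widehat Q(s)$ is congruent to

$$
\operatorname{diag}\big(Q(s),\ \epsilon^2P(s)/\Delta(s)\big),
$$

where $Q(s)$ is positive definite and $\Delta(s)>0$. By Sylvester's law of inertia, $\omega_{\widehat Q}$ has the sign of $P$ on $J$, and it is simple wherever $P\le0$. The points $\tau_0,\dots,\tau_{2N+2}$ therefore give (i) for $\widehat Q$.

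For $j=1,\dots,N$, the function $\omega_{\widehat Q}$ vanishes at the endpoints of $[t_{2j},t_{2j+1}]$ and is negative inside. A slightly shorter interval is thus a simple well on which $\omega_{\widehat Q}<0$. Together with Step 3, this gives $N(N-1)/2+N=(N+1)N/2$ disjoint simple wells. □

### 2.3 A second variable

Theorem 2.2 will give examples with two blocks. For an odd number of blocks we also need an example with three, and this requires a second variable.

**Lemma 2.3.** *For $N\ge2$ and $K\ge1$, there is a quadratic matrix polynomial of order $N+K$ in two variables with $KN(N-1)/2$ disjoint simple wells.*

**Proof** Take $Q$ from Theorem 2.2 and write $\omega=\omega_Q$. On each simple well, $\omega$ is analytic and nonconstant, so its minimizers are isolated. We may therefore replace each well by an arbitrarily short interval centered at one of its minimizers.

Choose $q\in\mathbb{R}^N$ that is not orthogonal to the eigenvector for $\omega$ at any of these centers. After shortening the wells, we have $q^Ty(s)\ne0$ throughout them, where $y(s)$ is a unit eigenvector for $\omega(s)$.

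Let $\kappa>9K\max|\omega|$, where the maximum is over the wells, and let $\mathbf 1=(1,\dots,1)^T\in\mathbb{R}^K$. Define

$$
\widetilde Q(s,t)=\begin{pmatrix}Q(s)&\epsilon q\mathbf 1^T\\ \epsilon\mathbf 1q^T&D(t)\end{pmatrix},\qquad D(t)=\kappa\operatorname{diag}\big((t-1)^2,\dots,(t-K)^2\big).
$$

Fix a well $W$. We have $\omega<0$ on $W$, and $D(t)$ is positive semidefinite. Hence, at $\epsilon=0$, the smallest eigenvalue of $\widetilde Q$ equals $\omega(s)$ and is simple on $W\times[0,K+1]$. It remains simple, and is analytic in $(s,t,\epsilon)$, for small $\epsilon$. The second-order perturbation formula for a simple eigenvalue [8, Chapter II] gives

$$
\omega_{\widetilde Q}(s,t)=\omega(s)-\epsilon^2\,(q^Ty(s))^2\sum_{j=1}^K\frac1{\kappa(t-j)^2+|\omega(s)|}+\mathcal O(\epsilon^3),\tag{2.5}
$$

uniformly on this compact set.

Let $i\in\{1,\dots,K\}$. The sum in (2.5) is at least $1/|\omega(s)|$ at $t=i$, and at most $9K/\kappa$ at $t=i\pm\frac13$. By the choice of $\kappa$ and $q$, for small $\epsilon>0$,

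$$
\omega_{\widetilde Q}(s,i)<\omega_{\widetilde Q}(s,i\pm\tfrac13)\quad\text{for all }s\in W.
$$

So the minimum of $\omega_{\widetilde Q}$ over $W\times[i-\frac13,i+\frac13]$ is not attained at $t=i\pm\frac13$. For small $\epsilon$ it is not attained at an endpoint of $W$ either, because $\omega_{\widetilde Q}\to\omega$ uniformly and $W$ is a well of $\omega$. These rectangles are the required simple wells. □

### 2.4 Coupling the blocks

We next realize the function $v^TQ(s)v$, which has degree up to four, by a quadratic objective under ball/sphere constraints. Note that (1.2) is equivalent to $f(x)>\theta f_{\max}+(1-\theta)f_{\min}$.

**Lemma 2.4.** *Let $Q$ be a quadratic matrix polynomial of order $N\ge2$ in $d\in\{1,2\}$ variables with $k$ disjoint simple wells. Let $\Omega$ be any product of $d+1$ unit balls or spheres in $\mathbb{R}^p$, where $p=N+d+1$, and let $\theta\in(0,\frac15)$. Then some quadratic function $f$ has $2k$ disjoint wells $V$ in $\Omega$, each satisfying*

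$$
\min_Vf>\theta f_{\max}+(1-\theta)f_{\min}.\tag{2.6}
$$

**Proof** Write the first block as $(u,z)$, where $u=(a,\xi)\in\mathbb{R}^d\times\mathbb{R}^N$ and $z\in\mathbb{R}$. Denote the other blocks by $w_1,\dots,w_d$. Since $\theta<\frac15$, we can fix $R>2$ so large that

$$
\theta(2R+2)+(1-\theta)(3-R/2)<0.\tag{2.7}
$$

Put $A=(R+R^{-1})/2$ and $B=(R-R^{-1})/2$, so that $A^2-B^2=1$.

*Step 1: the penalty function.* For $j=1,\dots,d$, let $T_j\in\mathbb{R}^p$ be the vector $(u,0)$ with its entry $a_j$ replaced by $B+Aa_j$, and let

$$
r_j=A+Ba_j,\qquad g_j=r_j-T_j^Tw_j .
$$

Both $r_j$ and $T_j$ are affine in $u$, so $g_j$ is quadratic. Direct expansion gives

$$
r_j^2-\|T_j\|^2=1-\|u\|^2 .
$$

On $\Omega$ we have $R^{-1}\le r_j\le R$ and $\|T_j\|\le r_j$. Therefore

$$
2R\ \ge\ g_j\ \ge\ r_j-\|T_j\|\ \ge\ \frac{1-\|u\|^2}{2r_j}\ \ge\ 0 .\tag{2.8}
$$

In particular, $g_j=0$ if and only if $\|u\|=1$ and $w_j=T_j/r_j$. The map $u\mapsto T_j/r_j$ is the Möbius transformation mentioned in Section 1.

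Let $\mu=R/2-1$, and define

$$
G=g_1-\mu z^2+\frac1R\sum_{j=2}^dg_j,\qquad U=\{x\in\Omega\mid 2\mu r_1<1\}.
$$

Since $z^2\le1-\|u\|^2$ on $\Omega$, inequality (2.8) gives

$$
g_1-\mu z^2\ge\Big(\frac1{2r_1}-\mu\Big)(1-\|u\|^2).
$$

Hence $G\ge0$ on $U$, and its zero set in $U$ is

$$
Z=\{x\mid \|u\|=1,\ z=0,\ 2\mu r_1<1,\ w_j=T_j/r_j\ \text{ for }j=1,\dots,d\}.
$$

Every block of a point of $Z$ has norm one. So $Z$ is the same for every mixture of balls and spheres, and it is parametrized by $u$.

By (2.8), $G_{\max}\le2R+2$. At the feasible point $u=0$, $z=1$, $w_j=e_j$, we have $g_j=R^{-1}$ for all $j$, and thus $G_{\min}\le3-R/2$. It follows from (2.7) that

$$
\theta G_{\max}+(1-\theta)G_{\min}<0.\tag{2.9}
$$

*Step 2: the function on $Z$.* At $a_1=-1$ we have $2\mu r_1=1-2/R<1$. We can therefore choose $a^*\in\mathbb{R}^d$ with $\|a^*\|<1$ and $2\mu r_1^*<1$, where $r_j^*=A+Ba_j^*$. For $\eta>0$, introduce the coordinates

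$$
s_j=\frac1\eta\Big(\frac1{r_j}-\frac1{r_j^*}\Big),\qquad j=1,\dots,d.\tag{2.10}
$$

Let $\xi_j\in\mathbb{R}^N$ consist of the entries $d+1,\dots,d+N$ of $w_j$, and define the following linear functions of $x$:

$$
\zeta_0=\xi,\qquad \zeta_j=\frac1\eta\Big(\xi_j-\frac{\xi}{r_j^*}\Big),\quad j=1,\dots,d.
$$

On $Z$ we have $\xi_j=\xi/r_j$, so $\zeta_j=s_j\xi$. Write $Q(s)=\sum_{i,j=0}^ds_is_jQ_{ij}$ with $s_0=1$, and define the quadratic function

$$
F(x)=\frac1{1-\|a^*\|^2}\sum_{i,j=0}^d\zeta_i^TQ_{ij}\zeta_j .
$$

Let $O\subset\mathbb{R}^d$ be a bounded open box containing the wells of $Q$. For small $\eta$, equation (2.10) can be solved for $a=a(s)$ on $O$, and $a(s)\to a^*$ uniformly as $\eta\to0$. Setting $\xi=\sqrt{1-\|a(s)\|^2}\,v$, we obtain a homeomorphism $(s,v)\mapsto x$ from $O\times\mathbb S^{N-1}$ onto an open subset of $Z$. In these coordinates,

$$
F=\frac{1-\|a(s)\|^2}{1-\|a^*\|^2}\,v^TQ(s)v\ \longrightarrow\ v^TQ(s)v\quad\text{uniformly as }\eta\to0.\tag{2.11}
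$$

*Step 3: the wells.* Let $W$ be a simple well of $Q$. Since $W$ is a box, there is a continuous unit eigenvector $y(s)$ for $\omega_Q(s)$ on $W$. Consider the disjoint compact sets

$$
W^\pm=\{(s,v)\in W\times\mathbb S^{N-1}\mid \pm y(s)^Tv\ge\tfrac12\}.
$$

The minimum of $v^TQ(s)v$ on either set is $\min_W\omega_Q$. It is attained only when $s$ minimizes $\omega_Q$ over $W$ and $v=\pm y(s)$. Such points are interior points of $W^\pm$, so both sets are wells of $v^TQ(s)v$.

By (2.11), we can fix $\eta$ so small that $F$ has $2k$ disjoint wells in $Z$. Lemma 2.1 now shows that $f=G+\delta F$ has $2k$ disjoint wells in $\Omega$ for small $\delta>0$. As $\delta\to0$, the left side of (2.6) tends to zero, and the right side tends to the negative number in (2.9). Thus (2.6) holds for small $\delta$. □

## 3 Lower bound

To pass from wells to nondegenerate minimizers, we use the genericity of the optimality conditions, which goes back to Spingarn and Rockafellar [15]. We include the short proof. The block sizes are arbitrary in this lemma.

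**Lemma 3.1.** *Let $f$ be quadratic. For almost every $b\in\mathbb{R}^n$, all KKT points of $f(x)-b^Tx$ on $\Omega$ are nondegenerate. For such $b$, every local minimizer is a nondegenerate minimizer.*

**Proof** Fix $\mathcal A$ with $\mathcal E\subseteq\mathcal A\subseteq\{1,\dots,m\}$. The set

$$
\mathcal M=\{(x,\lambda)\in\mathbb{R}^n\times\mathbb{R}^{\mathcal A}\mid c_i(x)=0,\ i\in\mathcal A\}
$$

is a manifold of dimension $n$. Consider the map $\Phi(x,\lambda)=\nabla f(x)+\sum_{i\in\mathcal A}\lambda_i\nabla c_i(x)$ from $\mathcal M$ to $\mathbb{R}^n$. Its differential is nonsingular exactly when the Hessian of the Lagrangian is nonsingular on the tangent space of the constraints in $\mathcal A$. By Sard's theorem, almost every $b$ is a regular value of $\Phi$. Almost every $b$ also lies outside the images of the $(n-1)$-dimensional submanifolds $\{\lambda_i=0\}$.

A KKT point with active set $\mathcal A$ solves $\Phi(x,\lambda)=b$, and there are finitely many sets $\mathcal A$. This proves the first assertion. The second follows from the first- and second-order necessary conditions. □

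We can now prove the main result.

**Theorem 3.2.** *Let $m\ge2$, $p\ge6$ and $\theta\in(0,\frac15)$, and let $\Omega$ be any product of $m$ unit balls or spheres in $\mathbb{R}^p$. There is a nonempty open set of quadratic functions $f$, each of which has at least $\ell(m,p)$ nondegenerate minimizers on $\Omega$ that satisfy (1.2).*

**Proof** We first construct at least $\ell(m,p)$ disjoint wells that satisfy (2.6).

Case (a): $m=2$. Apply Theorem 2.2 with $N=p-2$, and then Lemma 2.4 with $d=1$. This gives $(p-2)(p-3)\ge(p-3)^2$ wells.

Case (b): $m=3$. Let $K\ge1$ be the integer nearest to $(p-4)/3$, and let $N=p-3-K$. Lemma 2.3 gives a matrix polynomial of order $p-3$, and Lemma 2.4 with $d=2$ gives $KN(N-1)$ wells. According as $p-4$ equals $3K-1$, $3K$ or $3K+1$, we have $N=2K$, $2K+1$ or $2K+2$, and the number of wells is

$$
4K^3-2K^2,\qquad 4K^3+2K^2\qquad\text{or}\qquad 4K^3+6K^2+2K .
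$$

In each case it is at least $\frac4{27}(p-4)^3$.

Case (c): $m\ge4$. Divide the blocks into pairs, with one triple if $m$ is odd, and add the functions obtained for these groups. Products of their wells are disjoint wells of the sum, and there are at least $\ell(m,p)$ of them. Inequality (2.6) is preserved, because both sides are additive over the groups.

Now subtract $b^Tx$, where $b$ is small and as in Lemma 3.1. The wells and the strict inequalities (2.6) persist. A minimizer over each well is then a nondegenerate minimizer that satisfies (1.2). These finitely many minimizers, and the inequalities (1.2), persist under all sufficiently small changes of the coefficients of $f$. □

**Remark 3.1.** *Since the set of examples is open, the coefficients can be taken rational. The parameters of the construction are chosen successively smaller, and many of the minimizers are shallow and close to one another. The theorem concerns their number and their values. It gives no estimate of the probability that a particular algorithm reaches one of them.*

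## 4 Upper bound

The upper bound follows from the first-order count. The count itself is essentially that of [5]; we derive it in a form that covers linear terms, ball constraints and degenerate minimizers.

We use the multihomogeneous Bézout theorem [10]. Suppose that the unknowns of a square polynomial system are divided into groups of sizes $n_1,\dots,n_r$, and that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_j\alpha_j^{n_j}$ in $\prod_i\sum_jd_{ij}\alpha_j$.

**Theorem 4.1.** *For arbitrary block sizes $p_1,\dots,p_m$, a quadratic function has at most*

$$
\prod_{i\in\mathcal E}2p_i\prod_{i\in\mathcal I}(2p_i+1)\tag{4.12}
$$

*nondegenerate KKT points on $\Omega$, and at most this many strict local minimizers.*

**Proof** A nondegenerate KKT point with active set $\mathcal A$ gives a nonsingular, and hence isolated, complex solution of

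$$
\nabla f(x)+\sum_{i\in\mathcal A}\lambda_i\nabla c_i(x)=0,\qquad c_i(x)=0,\ i\in\mathcal A.\tag{4.13}
$$

Take $x$ as one group of unknowns and each $\lambda_i$ as a group of its own. The multiplier $\lambda_i$ occurs only in the $p_i$ gradient equations of block $i$. The Bézout bound is therefore the coefficient of $\alpha^n\prod_{i\in\mathcal A}\beta_i$ in

$$
\prod_{i\notin\mathcal A}\alpha^{p_i}\prod_{i\in\mathcal A}2\alpha(\alpha+\beta_i)^{p_i},
$$

which is $\prod_{i\in\mathcal A}2p_i$. Summing over all $\mathcal A\supseteq\mathcal E$ gives (4.12).

Suppose next that $f$ has $k$ strict local minimizers. Small closed neighborhoods of them in $\Omega$ are disjoint wells. By Lemma 3.1, a small linear perturbation of $f$ has a nondegenerate minimizer in each of these wells. Hence $k$ is at most (4.12). □

Theorems 3.2 and 4.1 together determine the order.

**Corollary 4.2.** *Let $m\ge2$ and $p\ge6$, and let $\Omega$ be any product of $m$ unit balls or spheres in $\mathbb{R}^p$. The largest number $L$ of strict local minimizers of a quadratic function on $\Omega$ satisfies*

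$$
\tfrac4{27}(p-4)^m\le\ell(m,p)\le L\le(2p+1)^m .
$$

*In particular, $L=\Theta(p^m)$ as $p\to\infty$ with $m$ fixed.*

**Remark 4.1.** *If all blocks are spheres and $p\ge2$, the perturbed function in the proof of Theorem 4.1 is a Morse function on a connected closed manifold. If it has $k$ minimizers, it has at least $k-1$ critical points of index one, so $L\le\frac12(2p)^m$. For two spheres and $p\ge6$, this gives $(p-2)(p-3)\le L\le2p^2$.*

## 5 Applications

### 5.1 The maximal correlation problem

The maximal correlation problem, in the form tested in [13], is

$$
\text{(MCP)}\qquad\max\ x^TCx\quad\text{s.t.}\quad\|x_{[i]}\|=1,\ i=1,\dots,m,
$$

where $C$ is symmetric. Its objective has no linear term, so we use one block to supply the linear terms of our construction.

**Corollary 5.1.** *Let $m\ge3$, $p_1\ge1$ and $p_2=\dots=p_m=p\ge6$. There is a positive definite $C$ for which MCP has at least $\ell(m-1,p)$ pairs $\pm x$ of nonglobal local maximizers satisfying the second-order sufficient condition. No symmetric $C$ gives more than $p_1(2p)^{m-1}$ pairs of strict local maximizers. Thus the order $p^{m-1}$ is exact when $m$ and $p_1$ are fixed.*

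**Proof** The upper bound is Theorem 4.1. For the lower bound, apply Theorem 3.2 to $m-1$ spheres. After dropping a constant, write the resulting function as $f(y)=y^THy+2b^Ty$. For $v\in\mathbb S^{p_1-1}$, define the quadratic form

$$
\bar f(v,y)=y^THy+2v_1b^Ty+\kappa\sum_{j=2}^{p_1}v_j^2 .
$$

Let $y^*$ be one of the minimizers in Theorem 3.2. Then $(e_1,y^*)$ is a KKT point of $\bar f$. The multiplier of the new block is $-b^Ty^*$, and the other multipliers are unchanged. On the tangent space, the Hessian of the Lagrangian is the direct sum of the old one and $2(\kappa-b^Ty^*)I$. For large $\kappa$, it is positive definite at all of these finitely many points. None of them is a global minimizer, since $\bar f(e_1,y)=f(y)$.

Finally, let $x=(v,y)$ and define $C$ by $x^TCx=\gamma\|x\|^2-\bar f(x)$, with $\gamma$ so large that $C$ is positive definite. Since $\|x\|^2=m$ on the feasible set, the points $\pm(e_1,y^*)$ are the required maximizers. □

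### 5.2 Intersections of ellipsoids

We next minimize a quadratic function over an intersection of $m$ solid ellipsoids in $\mathbb{R}^n$. For $m=2$, an affine change of variables turns one ellipsoid into a ball, which gives the CDT problem.

**Corollary 5.2.** *Let $m\ge2$ and $n\ge6m$. There are $m$ concentric ellipsoids in $\mathbb{R}^n$ and a quadratic function with at least $\ell(m,\lfloor n/m\rfloor)$ nondegenerate minimizers on their intersection. For any $m$ ellipsoids and any quadratic function, the number of nondegenerate minimizers is at most*

$$
\sum_{k=0}^m2^k\binom mk\binom nk .
$$

*The largest possible number is therefore $\Theta(n^m)$ for fixed $m$. For $m=2$, it lies between $(\lfloor n/2\rfloor-3)^2$ and $2n^2+2n+1$.*

**Proof** Let $p=\lfloor n/m\rfloor$ and write $x=(x_{[1]},\dots,x_{[m]},y)$ with $y\in\mathbb{R}^{n-mp}$. Take $f$ from Theorem 3.2 for $m$ balls, and minimize $f+\|y\|^2$ subject to

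$$
\|x_{[i]}\|^2+\rho\|x\|^2\le1,\qquad i=1,\dots,m.
$$

For $\rho=0$, this problem has at least $\ell(m,p)$ nondegenerate minimizers. They persist for small $\rho>0$, and the constraints then define concentric ellipsoids.

For the upper bound, consider (4.13) for the ellipsoid constraints with $|\mathcal A|=k$, and take $x$ and $\lambda$ as the two groups of unknowns. The Bézout bound is the coefficient of $\alpha^n\beta^k$ in $(2\alpha)^k(\alpha+\beta)^n$. This is $2^k\binom nk$, as in [11]. Summing over the active sets completes the proof. □

The method of [12] solves the CDT problem by listing its KKT points. Corollary 5.2 shows that restricting such a list to nondegenerate minimizers does not reduce the order of its length in the worst case.

## 6 Conclusion

In this paper, we proved that the largest number of strict local minimizers of a quadratic function on a product of $m$ balls or spheres in $\mathbb{R}^p$ has order $p^m$ for each fixed $m\ge2$. This order is attained, on an open set of objectives, by points that satisfy (A3) and (A4) of [13] and are suboptimal by any prescribed fraction $\theta<\frac15$ of the range. For one block, those two conditions leave at most one nonglobal candidate. For two or more blocks, they can leave a constant fraction of the largest possible number of nondegenerate KKT points.

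Two gaps remain. We have not determined the leading constant in Corollary 4.2; for two spheres, our bounds on it are $1$ and $2$. For the maximal correlation problem with a fixed number $m\ge3$ of blocks that all have size $p$, our lower and upper bounds have orders $p^{m-1}$ and $p^m$, and we have not determined the true order.
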